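\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ones}{\mathbf{1}}
\newcommand{\infnorm}[1]{\lVert #1\rVert_{\infty}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Optimality for the Fair Equilibrium\\
in Resource Sharing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents that share a saturated resource through a matrix with
entrywise positive inverse, and that are governed by PI controllers with a
rank-one anti-windup term. Agner, Kergus, Rantzer, Tarbouriech and Zaccarian
proved, under two assumptions on the constant disturbance, that an explicit
closed-loop equilibrium is the unique minimizer of the largest stationary
deviation. We give a short, self-contained proof of this theorem. Feasibility
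comes from the order of points on the real line. Optimality and uniqueness of
the minimizer come together from expanding one square. The proof applies
whenever the closed loop has an equilibrium, and it bounds the distance from
any feasible state to the minimizer. We also show that the two original
assumptions hold exactly when the closed loop has a single equilibrium.
Convergence of trajectories is not addressed.
\end{abstract}

\section{Introduction}

This paper concerns the steady states of a network whose agents compete for a
limited resource, as buildings in a district heating grid do in cold weather.
The model is
\begin{equation}
  \dot x=-x+B\sat(u)+w, \label{eq:plant}
\end{equation}
with deviations $x$, control inputs $u$ and a constant disturbance $w$, all in
$\mathbb{R}^n$. A large disturbance cannot be rejected, and one then asks which
cost a controller minimizes at equilibrium. Known answers include a quadratic
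cost for static feedback \cite{bauso} and, when $B$ is an M-matrix, a weighted
$1$-norm for decentralized PI control with anti-windup \cite{decentralized}.
Agner et al.\ \cite{source} coordinate local PI controllers through a single
shared anti-windup signal. Their main result, \cite[Theorem~1]{source}, is
that the resulting equilibrium uniquely minimizes $\infnorm{x}$, provided that
$B$ is an M-matrix with positive inverse and that $w$ satisfies
Assumptions~\ref{ass:strict} and~\ref{ass:k} below.

The proof in \cite{source} passes through an existence lemma and a uniqueness
lemma, and ends with a perturbation argument by contradiction. Each of these
steps distinguishes three cases, according to the sign of the optimal
deviation. Agner and Rantzer \cite[Theorem~3]{nonlinear} later proved
optimality for a class of nonlinear interconnections. Their theorem takes the
existence of an equilibrium as a hypothesis and gives no formula for it, and
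they refer to \cite{source} for existence in the linear case. Thus that route
to the explicit result still needs the existence lemma of \cite{source}.

Our contribution is a proof of the whole result, existence included, from one
property of the dead-zone function: $\dz(a)$ is the point of $[a-1,a+1]$
nearest to the origin. The input bound of each agent confines a weighted
average of the states to an interval. If these intervals meet, then the
farthest of their nearest points lies in all of them, and this gives
feasibility. The same property bounds the cross term in a weighted sum of
squares, and this gives optimality and uniqueness in one line. Neither step
splits according to the sign of the optimal deviation, and neither uses
uniqueness of the equilibrium. As a by-product, the two assumptions on $w$ can
be replaced by the mere existence of an equilibrium.

The formula for the equilibrium, the condition for its existence, and the idea
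of testing optimality against the constraint of the most affected agent are
all due to \cite{source}. Expanding a square is the classical way to identify
the point of least norm in a convex set \cite[Chapter~3]{luenberger}.
Intersections of agents' intervals also appear, for different dynamics, in
interval consensus \cite{interval}. Our proofs invoke no result from these
works.

Section~\ref{sec:system} sets up the problem. Section~\ref{sec:equilibria}
treats existence and uniqueness of equilibria, and
Section~\ref{sec:optimality} proves the main theorem. That proof needs only
observations (F1), (F2) and Lemma~\ref{lem:existence}.
Section~\ref{sec:example} contains an example, and
Section~\ref{sec:conclusion} concludes.

\textit{Notation}: We write $M_i$ for row $i$ of a matrix $M$ and $M_{i,j}$
for its entries, $\ones$ for the all-ones vector, and $e_i$ for the $i$th unit
vector. The functions $\sat(a)=\max(-1,\min(a,1))$ and $\dz(a)=a-\sat(a)$ act
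entrywise on vectors, and $\infnorm{x}=\max_i|x_i|$. A number lies
\emph{between} $a$ and $b$ if it belongs to the closed interval with these
endpoints, taken in either order.

\section{System Description and Problem Formulation}\label{sec:system}

\subsection{System Description}

Throughout, $B$ is invertible and all entries of $M=B^{-1}$ are positive, as in
\cite{source}. The sign pattern of $B$ itself will play no role. Put
\[
  m_i=M_i\ones>0,\qquad \tau_i=\frac{\dz(M_iw)}{m_i},\qquad
  \mathcal K=\arg\max_i|\tau_i|.
\]
Fix any $k\in\mathcal K$ and write $\tau=\tau_k$.

\subsection{Problem Formulation}

The fair steady states of \eqref{eq:plant} are sought as solutions of
\begin{equation}
  \min_{x,v}\ \infnorm{x}\qquad\text{subject to}\qquad
  -x+Bv+w=0,\quad \infnorm{v}\le1. \label{eq:problem}
\end{equation}
We call $(x,v)$ \emph{feasible} if it satisfies these two constraints.

\subsection{Feedback Controller}

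The controller of \cite{source} is
\begin{equation}
  \dot z=x+\beta\ones\ones^T\dz(u),\qquad u=-Px-Rz, \label{eq:controller}
\end{equation}
where $\beta>0$ and $P$, $R$ are diagonal with positive diagonal entries. Since
$R$ is invertible, the equilibria $(x,z)$ of \eqref{eq:plant},
\eqref{eq:controller} correspond one-to-one to the pairs $(x,u)$ such that
\begin{equation}
  x=B\sat(u)+w,\qquad x=-\beta\ones\ones^T\dz(u). \label{eq:equilibrium}
\end{equation}
We call these pairs equilibria as well. The candidate given in
\cite[Eq.~(11)]{source} is
\begin{equation}
  x^0=\tau\ones,\qquad
  u^0_k=-\sat(M_kw)-\frac{\tau}{\beta},\qquad
  u^0_i=m_i\tau-M_iw\quad(i\ne k). \label{eq:candidate}
\end{equation}
Our only requirement on the disturbance will be
\begin{equation}
  \max_i\frac{M_iw-1}{m_i}\le\min_j\frac{M_jw+1}{m_j}. \label{eq:condition}
\end{equation}
The theorem of \cite{source} is stated under the following two hypotheses, the
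first of which implies \eqref{eq:condition}.

\begin{assumption}\label{ass:strict}
Inequality \eqref{eq:condition} holds strictly.
\end{assumption}

\begin{assumption}\label{ass:k}
Either $\tau=0$, that is $\dz(Mw)=0$, or $\mathcal K=\{k\}$.
\end{assumption}

\section{Closed-Loop Equilibria}\label{sec:equilibria}

Assign to agent $i$ the interval
\[
  I_i=\left[\frac{M_iw-1}{m_i},\ \frac{M_iw+1}{m_i}\right].
\]
Condition \eqref{eq:condition} says that these intervals have a common point.
Multiplying the equality constraint of \eqref{eq:problem} by $M$ gives our
first observation.
\begin{itemize}
\item[(F1)] A pair $(x,v)$ is feasible if and only if $v=M(x-w)$ and
$M_ix/m_i\in I_i$ for all $i$. For $x=t\ones$, the latter condition reads
$t\in I_i$ for all $i$.
\end{itemize}
The point of $[a-1,a+1]$ nearest to $0$ is $a-\sat(a)=\dz(a)$. Taking $a=M_iw$
and dividing by $m_i$ gives the second.
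\begin{itemize}
\item[(F2)] The point of $I_i$ nearest to $0$ is $\tau_i$. Hence $\tau_i$ lies
between $0$ and every point of $I_i$.
\end{itemize}

\subsection{Existence of an Equilibrium Point}

\begin{lemma}\label{lem:existence}
An equilibrium exists if and only if \eqref{eq:condition} holds. In that case
$(x^0,\sat(u^0))$ is feasible and $(x^0,u^0)$ is an equilibrium.
\end{lemma}

\begin{proof}
Let $s$ be a common point of the intervals. By (F2), all the $\tau_i$ lie
between $0$ and $s$, and $\tau$ is the one farthest from $0$. So $\tau$ lies
between $\tau_i\in I_i$ and $s\in I_i$, whence $\tau\in I_i$ for every $i$. By
(F1), the pair $(x^0,v^0)$ with $v^0=M(\tau\ones-w)$ is feasible.

Since $v^0_k=\dz(M_kw)-M_kw=-\sat(M_kw)$, formula \eqref{eq:candidate} reads
\[
  u^0=v^0-(\tau/\beta)e_k .
\]
The number $-\tau/\beta$ vanishes unless $|M_kw|>1$, and then it has the sign
of $v^0_k=\pm1$. Thus $\sat(u^0)=v^0$ and $\dz(u^0)=-(\tau/\beta)e_k$, so
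\eqref{eq:equilibrium} holds.

Conversely, at any equilibrium $(x,\sat(u))$ is feasible and $x=t\ones$ for
some scalar $t$, so (F1) gives \eqref{eq:condition}.
\end{proof}

\subsection{Uniqueness of the Equilibrium}

The next lemma is not used in the proof of Theorem~\ref{thm:main}. It recovers
\cite[Lemma~2]{source} and adds its converse.

\begin{lemma}\label{lem:uniqueness}
Suppose that \eqref{eq:condition} holds. Every equilibrium $(x,u)$ satisfies
$x=x^0$ and $\sat(u)=\sat(u^0)$. The equilibrium is unique if and only if
Assumptions~\ref{ass:strict} and~\ref{ass:k} both hold.
\end{lemma}

\begin{proof}
Let $(x,u)$ be an equilibrium, and put $d=\dz(u)$ and $t=-\beta\ones^Td$. Then
$x=t\ones$ and $\sat(u_i)=m_it-M_iw$. So $t$ belongs to every $I_i$. It is the
left endpoint of $I_i$ if $d_i<0$, and the right endpoint if $d_i>0$. A
positive left endpoint or a negative right endpoint is the point nearest to
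$0$, so
\begin{equation}
  td_i<0\quad\Longrightarrow\quad t=\tau_i. \label{eq:active}
\end{equation}
If $t\ne0$, this applies to some $i$, because $\sum_itd_i=-t^2/\beta<0$. Hence
$|t|\le|\tau|$, which is also true if $t=0$. As $\tau$ lies between $0$ and
$t$ by (F2), we get $t=\tau$. Thus $x=x^0$ and $\sat(u)=v^0=\sat(u^0)$.

Let both assumptions hold. The intervals then share more than one point, so
$\tau$ cannot be the left endpoint of one and the right endpoint of another.
The nonzero $d_i$ therefore all have the same sign, namely that of their sum
$-\tau/\beta$. If $\tau=0$, this forces $d=0$. Otherwise, \eqref{eq:active}
shows that $d_i\ne0$ only for $i\in\mathcal K=\{k\}$. In both cases
$d=-(\tau/\beta)e_k$, so $u=u^0$.

If Assumption~\ref{ass:strict} fails, the intervals share only the point
$\tau$, which is the left endpoint of some $I_i$ and the right endpoint of some
$I_j$. Then $u^0_i\le-1$ and $u^0_j\ge1$. Adding $\mu(e_j-e_i)$ to $u^0$, for
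any $\mu>0$, changes neither $\sat(u^0)$ nor $\ones^T\dz(u^0)$, and so gives
another equilibrium. If Assumption~\ref{ass:k} fails, then $\dz(u^0)$ is a
nonzero multiple of $e_k$, and two choices of $k\in\mathcal K$ in
Lemma~\ref{lem:existence} give two different equilibria.
\end{proof}

\section{Optimality}\label{sec:optimality}

We can now prove \cite[Theorem~1]{source}. The weights
$\lambda_j=M_{k,j}/m_k$ used below are positive and sum to one.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:condition} holds, as it does under
Assumptions~\ref{ass:strict} and~\ref{ass:k}. Then $(x^0,\sat(u^0))$, with
$x^0$ and $u^0$ from \eqref{eq:candidate}, is the unique solution of
\eqref{eq:problem}. Moreover, every feasible $(x,v)$ satisfies
\begin{equation}
  \sum_j\lambda_j(x_j-x^0_j)^2\le\infnorm{x}^2-\infnorm{x^0}^2.
  \label{eq:gap}
\end{equation}
\end{theorem}

\begin{proof}
The pair $(x^0,\sat(u^0))$ is feasible by Lemma~\ref{lem:existence}. For any
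feasible $(x,v)$, the average $\bar x=\sum_j\lambda_jx_j$ lies in $I_k$ by
(F1), so $\tau\bar x\ge\tau^2$ by (F2). Therefore
\[
  \sum_j\lambda_j(x_j-\tau)^2
  =\sum_j\lambda_jx_j^2-2\tau\bar x+\tau^2
  \le\infnorm{x}^2-\tau^2,
\]
which is \eqref{eq:gap}. Its left side is positive unless $x=x^0$, and $x$
determines $v=M(x-w)$.
\end{proof}

\section{Numerical Example}\label{sec:example}

The roles of the hypotheses can be checked by hand for two agents. Take
$\beta=1$ and
\[
  B=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad
  M=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
Each disturbance in the table gives $\tau=2$, so by Theorem~\ref{thm:main} the
unique optimal state is $x^0=(2,2)$.
\begin{center}
\begin{tabular}{cccll}
\hline
$w$ & $I_1$ & $I_2$ & Equilibrium inputs $u$ & Assumption violated\\
\hline
$(4,1)$  & $[2,4]$ & $[1,3]$ & $(-3,0)$ & none\\
$(5,-1)$ & $[2,4]$ & $[0,2]$ & $(-3-\mu,1+\mu)$, $\mu\ge0$
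  & \ref{ass:strict}\\
$(3,3)$  & $[2,4]$ & $[2,4]$ & $(-3+\mu,-1-\mu)$, $0\le\mu\le2$
  & \ref{ass:k}\\
\hline
\end{tabular}
\end{center}
Positivity of $M$ cannot be weakened to nonnegativity. If $B$ is the identity
and $w=(2,1)$, then both assumptions hold, yet every state $(1,\theta)$ with
$0\le\theta\le1$ is optimal.

\section{Conclusion}\label{sec:conclusion}

For interconnections with entrywise positive inverse, the optimality theorem of
\cite{source} follows from the nearest-point property of the dead zone and the
expansion of one square. It holds whenever the closed loop has an equilibrium.
The two assumptions of \cite{source} are exactly what is needed for the
integrator states to be uniquely determined as well.

All of our arguments are static. They do not bear on the global convergence
conjecture \cite[Conjecture~1]{source}.

\begin{thebibliography}{9}

\bibitem{bauso}
D.~Bauso, F.~Blanchini, L.~Giarr\'e, and R.~Pesenti, ``The linear saturated
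decentralized strategy for constrained flow control is asymptotically
optimal,'' \emph{Automatica}, vol.~49, no.~7, pp.~2206--2212, 2013.

\bibitem{decentralized}
F.~Agner, J.~Hansson, P.~Kergus, A.~Rantzer, S.~Tarbouriech, and L.~Zaccarian,
``Decentralized PI-control and anti-windup in resource sharing networks,''
arXiv:2311.00433, 2023.

\bibitem{source}
F.~Agner, P.~Kergus, A.~Rantzer, S.~Tarbouriech, and L.~Zaccarian,
``Anti-windup coordination strategy around a fair equilibrium in resource
sharing networks,'' \emph{IEEE Control Systems Letters}, 2023.
arXiv:2304.00915.

\bibitem{nonlinear}
F.~Agner and A.~Rantzer, ``On PI-control in capacity-limited networks,''
arXiv:2411.14077, 2024.

\bibitem{luenberger}
D.~G. Luenberger, \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{interval}
A.~Fontan, G.~Shi, X.~Hu, and C.~Altafini, ``Interval consensus for multiagent
networks,'' arXiv:1802.01054, 2018.

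\end{thebibliography}

\end{document}
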